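# Nearest neighbors beyond statistical queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a statistical query (SQ) lower bound say anything about nearest neighbor classification? Bubeck, Price and Razenshteyn suggested that their SQ-hard task also defeats nearest neighbors, because its two classes share many moments. We determine how far this reasoning goes.

We first show that if both classes match $m\le d$ moments of the standard Gaussian in $\mathbb R^d$, then the $k$-nearest neighbor rule with $n$ samples is close to a coin flip unless $k\log(en/k)=\Omega(m)$. Our main result is that this is tight for $m=d$. We construct a task where (i) both classes match $d$ Gaussian moments exactly, (ii) beating chance takes $2^{\Omega(d)}$ statistical queries, even at precision $2^{-\Omega(d)}$, and (iii) the ordinary $k$-nearest neighbor rule is 99% accurate with $O(d)$ samples. The separation survives Gaussian noise of inverse polynomial size. A non-Gaussian variant separates the $1$-nearest neighbor rule from the SQ model.

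## 1 Introduction

A common way to argue that a real-valued learning problem is intractable is to make the data agree with a Gaussian on all low-degree polynomials, hide the remaining structure by a random rotation, and prove a lower bound in the statistical query model. Bubeck, Price and Razenshteyn [BPR18] used this method to argue that adversarial examples may have a computational cause.

They also considered an objection: the nearest neighbor rule is not an SQ algorithm. They gave two informal replies. First, distances to the two classes share many moments, which suggests that nearest neighbors need exponentially many samples. Second, the only known efficient way around an exponential SQ bound was linear algebra over finite fields.

This raises a question that seems not to have been studied. *Do matching moments and SQ-hardness actually force nearest neighbors to fail?* The answer depends on the number $k$ of neighbors, the number $n$ of samples per class, and which moments are shared.

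1. If the classes share $m\le d$ Gaussian moments and $k\log(en/k)\ll m$, the rule fails (Theorem 3.1). This proves the prediction of [BPR18] for one neighbor.
2. If $k\log(en/k)\gg d$, the rule can succeed despite $d$ Gaussian moments and exponential SQ-hardness (Theorem 4.1). This is our main result.
3. If the shared moments need not be Gaussian, one neighbor can suffice (Theorem 4.6).
4. If the rule succeeds with relative margin $\eta$, it can be simulated with $n^{O(1/\eta)}$ statistical queries (Theorem 3.3). The exponential dependence on $1/\eta$ is necessary.

Section 1.1 covers earlier work, Section 1.2 states the main result informally, and Section 1.3 sketches the proofs. The limits of the rule are in Section 3 and the separations are in Section 4.

### 1.1 Related work on evading SQ lower bounds

The classical exceptions to SQ-hardness live over finite fields: parities [Kea98], noisy parities [BKW03], and lines in a finite plane [Fel17]. Closest to us are Feldman and Ghazi [FG17]. They used affine subspaces over $\mathbb F_p$ to show that queries on pairs of samples can be exponentially stronger than ordinary queries. They also showed how to simulate pair queries of low communication complexity, and Theorem 3.3 is in that spirit. The power of pair statistics is therefore known. What is new here is that a standard Euclidean classifier has this power, on data whose low-degree moments are Gaussian.

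Over the reals, lattice basis reduction breaks SQ and low-degree lower bounds [DK22, ZSWB22] for hidden-direction problems of the kind introduced in [DKS17]. These algorithms require exponentially small noise. With inverse polynomial noise, closely related problems are as hard as worst-case lattice problems [BRST21]. Other recent work gives counterexamples to predictions of the low-degree method [BHJK25, JV26]. For instance, Jia and Vijayaraghavan [JV26] efficiently solve a subspace recovery problem in which $O(\sqrt{\log d/\log\log d})$ moments match exactly. In our task $d$ moments match, the SQ bound is $2^{\Omega(d)}$, and the algorithm only sorts distances.

Several ingredients have precedents. Discrete Gaussians replace Gauss–Hermite quadrature in [BRST21], and secretly rotated lattices are used in cryptography [DvW22]. Threshold functions of inner products are known to have exponentially small discrepancy in some cases [BVW07, She08], which is an analogous phenomenon in communication complexity. For the adversarial robustness of nearest neighbors, see [WJC18].

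### 1.2 The SQ model

An SQ algorithm [Kea98] for a pair of distributions $(D_0,D_1)$ receives no samples. It adaptively submits functions $\phi:\mathbb R^d\to[0,1]$ and is told $\mathbb E_{D_0}\phi$ and $\mathbb E_{D_1}\phi$, up to an adversarial additive error called the *precision*. Its computation is unrestricted.

**Theorem 1.1 (informal).** *There is a classification task in $\mathbb R^d$ such that:*

- *both classes match $N(0,I_d)$ in their first $d$ moments;*
- *the classes are at distance $\Omega(\sqrt d)$, up to exponentially small mass;*
- *beating chance takes $2^{\Omega(d)}$ statistical queries, even at precision $2^{-\Omega(d)}$;*
- *the $k$-nearest neighbor rule has error at most $0.01$ with $k=n=O(d)$.*

### 1.3 Overview of proofs

Our classes are discrete Gaussians on two cosets of a lattice that has been secretly rotated and shifted. The dual lattice has no short vectors, so one sample looks Gaussian to every low-degree polynomial and to any fixed query.

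The lattice is also a scaled integral lattice, and neither rotation nor shift hides this from a pair of samples. Squared distances within a class lie in $h\mathbb Z$, and squared distances across classes lie in $h(\mathbb Z+\theta)$, for small constants $h$ and $\theta$. Seen from a test point, the data lies on concentric shells, and each shell of the correct class is just inside a shell of the wrong class.

A vote among $2r-1$ neighbors compares the $r$-th closest points of the two classes. Their squared distances fluctuate by about $\sqrt{d/(r\log(en/r))}$. Once this is a small enough constant, the two points usually fall in the same pair of shells, and the correct class wins. The main technical step is a local limit theorem for the masses of the shells.

For the converse, we show that moment matching determines the mass of a ball up to small *relative* error, even for balls of exponentially small mass. With few neighbors, sampling noise exceeds this error.

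## 2 Definitions

We write $|\cdot|$ for the Euclidean norm, $\gamma=N(0,I_d)$, $G$ for the density of $\gamma$, and $\mu(\phi)=\int\phi\,d\mu$. A distribution $D$ *matches $m$ Gaussian moments* if $D(P)=\gamma(P)$ for all polynomials $P$ of degree at most $m$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, or constants depending on a subscript. The dimension is always large in terms of the fixed parameters.

The learner gets $n$ independent samples from each of $D_0$ and $D_1$. Throughout,
$$k=2r-1\le n,\qquad p=\frac r{n+1}\le\frac12,\qquad L=\log\frac{en}{k}\asymp\log\frac ep .$$
Let $T_b(x)$ be the $r$-th smallest squared distance from $x$ to the samples of class $b$. The $k$-nearest neighbor rule ($k$-NN) outputs $b$ whenever $T_b(x)<T_{1-b}(x)$. All our results hold for arbitrary tie-breaking.

**Definition 2.1.** For $g>0$, $k$-NN has *error at most $\delta$ at margin $g$* if, for each $b$, we have $T_b(X)+g\le T_{1-b}(X)$ with probability at least $1-\delta$ over the samples and $X\sim D_b$.

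Fix $x$, and let $F_b$ be the distribution function of $|X-x|^2$ for $X\sim D_b$. We may realize
$$T_b(x)=F_b^{-1}(U_b),\tag{1}$$
where $U_0,U_1$ are independent copies of the $r$-th smallest of $n$ uniform variables on $[0,1]$. Each has mean $p$, variance at most $p^2/r$, and the unimodal density $n\,\mathbb P(\mathrm{Bin}(n-1,u)=r-1)$.

For $X\sim\gamma$, the law of $|X-x|^2$ is noncentral chi-square with parameter $\lambda=|x|^2$. Let $F$ be its distribution function and $f$ its density. Put $\ell=\log f$ and $H(t)=\log(e/F(t))$. The following estimates are proved in Appendix C.

**Lemma 2.2.** *There is an absolute $c_0>0$ such that the following hold for $\lambda\in[d/2,2d]$.*

*(a) The function $\ell$ is concave. On $J=[d/8,8d]$ we have $|\ell'|\le5$ and $-\ell''\asymp1/d$. The mode is $t_0=d+\lambda+O(\sqrt d)$, and $f(t_0)\asymp d^{-1/2}$. Also $F(d/2)\le e^{-2c_0d}$.*

*(b) Fix $\beta\in(0,1/2]$. If $e^{-c_0d}\le F(t)\le1-\beta$, then $t\in[d/2,4d]$ and, with $H=H(t)$,*
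$$|t-d-\lambda|\lesssim_\beta\sqrt{dH},\quad|\ell'(t)|\lesssim_\beta\sqrt{H/d},\quad f(t)\asymp_\beta F(t)\sqrt{H/d},\quad\sup_{t'\le t}f(t')\lesssim_\beta f(t).$$

*(c) For $t\in J$ we have $-\partial_\lambda F(t)\asymp f(t)$.*

## 3 Limits of nearest neighbors

### 3.1 Gaussian moments defeat small votes

**Theorem 3.1.** *For every $\delta\in(0,1/2)$ there is $c>0$ with the following property. Suppose $D_0,D_1$ match $m\le d$ Gaussian moments and $kL\le cm$. Then for each $b$ and every $x$ with $|x|^2\in[d/2,2d]$,*
$$\mathbb P\big(T_b(x)\le T_{1-b}(x)\big)\le\tfrac12+\delta .$$
*In particular, $k$-NN errs with probability at least $\frac12-2\delta$ on each class.*

The hard pair of [BPR18] matches $m=d^{\Omega(1)}$ Gaussian moments, so $1$-NN needs $e^{\Omega(m)}$ samples on it. Their final task appends a coordinate that reveals the label. The same bound holds for robust classification of that task, since the adversary can move this coordinate halfway between its two values.

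**Lemma 3.2.** *For every $\beta\in(0,1/2]$ there is $c_\beta>0$ with the following property. If $D_b$ matches $m\le d$ Gaussian moments, $|x|^2\in[d/2,2d]$, $F(t)\le1-\beta$ and $H(t)\le c_\beta m$, then*
$$|F_b(t)-F(t)|\lesssim_\beta F(t)\sqrt{H(t)/m}.$$

*Proof.* Since $H\ge1$, taking $c_\beta$ small forces $m$ and $d$ to be large. It also makes Lemma 2.2(b) applicable. Let $Y\sim F$. The laws $F$ and $F_b$ share $\lfloor m/2\rfloor$ moments. The Chebyshev–Markov–Stieltjes inequalities [Akh65, §2.5] therefore give
$$|F_b(t)-F(t)|\le\mathbb E P(Y)^2$$
for every polynomial $P$ of degree at most $m/5$ with $P(t)=1$.

Let $M$ be the largest odd integer at most $m/10$. Put $W=(Y-t)/\sqrt d$ and $a=\sqrt d\,\ell'(t)$. Bernstein's inequality gives $\|Y-\mathbb EY\|_{4M}\lesssim\sqrt{Md}$, as $M\le d$. By Lemma 2.2(b), for small $c_\beta$ we get $\|W\|_{4M}\le C_1\sqrt M$ with $C_1$ absolute. Put $B=2eC_1$ and $u=W/(B\sqrt M)$. Shrinking $c_\beta$ further gives $|aW|/(2M)\le|u|$.

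Let $Q(u)=\sin(M\arcsin u)/(Mu)$. Up to sign, this is the $M$-th Chebyshev polynomial divided by $Mu$. It satisfies $Q(0)=1$, $|Q(u)|\le\min(1,1/(M|u|))$ on $[-1,1]$, and $|Q(u)|\le(2|u|)^M$ elsewhere. Take
$$P(Y)=\Big(1-\frac{aW}{2M}\Big)^MQ(u).$$

On $|u|\le1$ we have $P^2\le e^{-aW}Q(u)^2$. By concavity of $\ell$, the density of $W$ at $w$ is at most $\sqrt d f(t)e^{aw}$. The exponentials cancel, so this region contributes at most
$$\sqrt d f(t)\cdot B\sqrt M\cdot\frac4M\lesssim_\beta F(t)\sqrt{H(t)/m}.$$
On $|u|>1$ we have $P^2\le(2|u|)^{4M}$, whose expectation is at most $e^{-4M}\le F(t)/\sqrt m$. ∎

*Proof of Theorem 3.1.* Put $\beta=\delta/20$. Markov's inequality for binomials gives $\mathbb P(U_b<\beta p)\le\beta$ and $\mathbb P(U_b>1-2\beta)\le4\beta$.

By Lemma 3.2, $|F_b-F|\le\varepsilon F$ wherever $F\in[\beta p/2,1-\beta]$, with $\varepsilon\asymp_\beta\sqrt{L/m}$. For small $c$ we have $\varepsilon\le\beta/2$. Hence, by (1), $U_b\in[\beta p,1-2\beta]$ implies
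$$(1-2\varepsilon)U_b\le F(T_b)\le(1+2\varepsilon)U_b .$$
So, outside an event of probability $10\beta$, the inequality $T_b\le T_{1-b}$ implies $\log U_b\le\log U_{1-b}+5\varepsilon$.

The density of $\log U_b$ is at most $r\max_u\mathbb P(\mathrm{Bin}(n,u)=r)\lesssim\sqrt r$. Therefore
$$\mathbb P(T_b\le T_{1-b})\le\tfrac12+10\beta+O(\varepsilon\sqrt r)\le\tfrac12+\delta$$
for small $c$. Finally, four matching moments give $D_b(|X|^2\notin[d/2,2d])\le8/d\le\delta$. ∎

### 3.2 Statistical queries capture large margins

**Theorem 3.3.** *Let $\eta\in(0,1]$ and $\delta\in(0,1/2)$. Suppose $D_0,D_1$ are supported in a ball of radius $R$, and $k$-NN has error at most $\delta$ at margin $\eta R^2$. Then an SQ algorithm given $R,\eta,\delta,k,n$ outputs a randomized classifier with expected error at most $2\delta$ on each class. It uses $(n/\delta)^{O(1/\eta)}$ queries of precision $(n/\delta)^{-O(1/\eta)}$.*

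*Proof.* Put $\zeta=\delta/(5n)$, $\Delta=\eta R^2/3$ and $y=\exp(-|X-x|^2/R^2)$. Let $t$ range over the multiples of $\Delta$ in $[0,5R^2]$.

By the standard polynomial approximation of a step function (see [DGJSV10]), there is a polynomial $\pi_t:[0,1]\to[0,1]$ of degree $M=O(\eta^{-1}\log(1/\zeta))$ such that $\pi_t(y)\ge1-\zeta$ when $|X-x|^2\le t$, and $\pi_t(y)\le\zeta$ when $|X-x|^2\ge t+\Delta$. Since $\pi_t$ is bounded on $[0,1]$, its coefficients have absolute sum $2^{O(M)}$.

We estimate $\mathbb E_{D_b}y^j$ for $j\le M$ with random Fourier features [RR07]. We have $y^j=\mathbb E\cos\langle w,X-x\rangle$ for $w\sim N(0,2jR^{-2}I_d)$. For each $j$, draw $2^{O(M)}$ such vectors, and query $(1+\cos\langle w,\cdot\rangle)/2$ and $(1+\sin\langle w,\cdot\rangle)/2$ at precision $2^{-O(M)}$. These queries do not depend on $x$. For each $x$ in the ball, Hoeffding's inequality shows that with probability $1-\zeta$ they yield estimates $\hat F_b(t)$ of $\mathbb E_{D_b}\pi_t(y)$ satisfying
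$$F_b(t)-2\zeta\le\hat F_b(t)\le F_b(t+\Delta)+2\zeta\qquad\text{for all }b,t.$$

The classifier draws $U_0,U_1$ as in (1), sets $\hat T_b=\min\{t:\hat F_b(t)\ge U_b\}$ (or $\infty$ if there is no such $t$), and outputs the class with smaller $\hat T_b$. If the true class is $b$, it is correct whenever $U_b+2\zeta$ and $U_{1-b}-2\zeta$ lie in $(0,1)$ and
$$F_b^{-1}(U_b+2\zeta)+3\Delta\le F_{1-b}^{-1}(U_{1-b}-2\zeta).$$
The density of $U_b$ is unimodal and at most $n$, so the two shifts cost at most $4\zeta n$ in total variation. The error is thus at most $\delta+4\zeta n+\zeta\le2\delta$. ∎

## 4 Separation from the SQ model

The *average error* of a possibly randomized classifier is the mean of its errors on the two classes.

**Theorem 4.1.** *For every $\delta\in(0,1/2)$ there are $c,C>0$ such that, for all large $d$, there is a family of pairs $(D_0,D_1)$ on $\mathbb R^d$ with the following properties.*

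1. *Both distributions in each pair match $d$ Gaussian moments.*
2. *For each pair there are sets $S_0,S_1$ at distance at least $c\sqrt d$ with $D_b(S_b)\ge1-e^{-7d}$.*
3. *Consider any SQ algorithm making at most $e^{d/5}$ queries of precision $e^{-d/5}$. For some pair and some valid oracle, its output has average error at least $\frac12-e^{-d/5}$ with probability at least $1-e^{-d/5}$.*
4. *For each pair, and all odd $k\le n\le e^{cd}$ with $k\log(en/k)\ge Cd$, $k$-NN has error at most $\delta$ at margin $c$.*

By Theorem 3.1, the condition $k\log(en/k)\ge Cd$ is optimal up to the value of $C$.

### 4.1 The family of distributions

Fix a large prime $q=q(\delta)$, and then a sufficiently small $s=s(q)\in(0,1/40]$. Put $h=2s^2$ and $\rho=\sqrt d/40$. Lemmas 4.2–4.4 are proved in Appendix A.

**Lemma 4.2.** *There are a full-rank lattice $\Lambda\subset\mathbb R^d$, a vector $v$ and a number $\theta\in[1/q,2/q)$ such that:*

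- *$|w|^2/2\in\mathbb Z$ and $|w\pm v|^2/2\in\mathbb Z+\theta$ for all $w\in\Lambda$;*
- *all vectors of $\Lambda+v$, and all nonzero vectors of the dual lattice $\Lambda^*$, have length at least $\rho$;*
- *$\sum_{\xi\in\Lambda^*}e^{-\pi|\xi|^2}\le2q\cdot1.27^d$.*

The secret is $\omega=(V,u)$, where $V$ is a Haar-random orthogonal matrix and $u$ is independent and uniform in $\mathbb R^d/\Lambda$. For $b\in\{0,1\}$ define
$$S_b=sV(\Lambda+u+bv),\qquad\mu_b=s^d\det(\Lambda)\sum_{x\in S_b}G(x)\,\delta_x .$$
The sets $S_0,S_1$ are at distance at least $s\rho$. Squared distances lie in $h\mathbb Z$ within each set, and in $h(\mathbb Z+\theta)$ between the sets. A negligible correction of $\mu_b$ makes its mass and moments exact.

**Lemma 4.3.** *For every $\omega$ and $b$ there is a probability distribution $D_b$ that matches $d$ Gaussian moments and satisfies $|D_b(\phi)-\mu_b(\phi)|\le e^{-7d}$ for all measurable $\phi:\mathbb R^d\to[0,1]$.*

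This gives parts 1 and 2 of Theorem 4.1. The next lemma gives the mass of every shell.

**Lemma 4.4.** *Let $x\in S_b$ with $|x|^2\le2d$. Let $t\in h\mathbb Z$ if $b'=b$, and let $t\in h(\mathbb Z+\theta)$ if $b'\ne b$. Then*
$$\big|\mu_{b'}(|X-x|^2=t)-hf(t)\big|\le e^{-d/11}.$$

A query chosen without knowledge of $\omega$ sees none of this structure. The following is proved in Appendix B.

**Lemma 4.5.** *For every measurable $\phi:\mathbb R^d\to[0,1]$ and each $b$,*
$$\mathbb P_\omega\big(|\mu_b(\phi)-\gamma(\phi)|>e^{-d/4}\big)\le2e^{-d/2}.$$

### 4.2 Nearest neighbors succeed

We now prove part 4. Let $n\le e^{c_1d}$, where $c_1=\min(c_0/2,1/20)$. For $\lambda=|x|^2\in[d/2,2d]$, put $t_*=F^{-1}(p)$ and $f_*=f(t_*)$. Lemma 2.2 with $\beta=1/2$ gives
$$t_*\in[d/2,4d],\qquad f_*\asymp p\sqrt{L/d},\qquad\frac{dt_*}{d\lambda}\asymp1.\tag{2}$$

**Few test points are bad.** Call $x$ *bad* for $(k,n)$ if $|x|^2\notin[d/2,2d]$, or if $t_*/h$ is within $5/q$ of $\mathbb Z+\frac12$. This notion does not depend on $\omega$.

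By (2), the bad values of $\lambda$ in $[d/2,2d]$ form intervals of length $O(h/q)$ at mutual distance $\Omega(h)$. Under $\gamma$, the density of $|x|^2$ is unimodal and $O(d^{-1/2})$. So the bad set has Gaussian measure $O(1/q+1/d)$, and we choose $q$ to make this at most $\delta/4$.

Call $\omega$ *good* if, for both $b$ and all odd $k\le n\le e^{c_1d}$, the bad set has $\mu_b$-measure at most $\delta/3$. By Lemma 4.5 and a union bound, $\omega$ is good with probability at least $1/2$. The family in Theorem 4.1 consists of the pairs given by good secrets. For such a pair, a test point from $D_b$ lies in $S_b$ and is not bad, with probability at least $1-\delta/2$. Fix such a point $x$.

**Summing the shells.** We claim that for $|t-t_*|\le2h$,
$$\Big|\sum_{j\ge0}hf(t-jh)-F(t+h/2)\Big|\lesssim h^2f_*+e^{-2c_0d}.\tag{3}$$
The sum is the midpoint rule for the integral $F(t+h/2)$. Since $f$ increases on $(0,d/2]$, the cells meeting $(-\infty,d/4]$ contribute at most $F(d/2)$ to both the sum and the integral.

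On any other cell the error is at most $\frac{h^2}8\int|f''|$, and Lemma 2.2(a) gives
$$|f''|=f\,|\ell'^2+\ell''|\lesssim|f'|+f/d .$$
Since $|\ell'|\le5$, we have $f_*/2\le f\le2f_*$ within distance $3h$ of $t_*$. Unimodality and Lemma 2.2(b) then give $\int_0^{t+h/2}|f'|\lesssim f_*$ and $F(t+h/2)/d\lesssim f_*$. This proves (3).

**The vote.** Since $x$ is not bad, $t_*=h(j+w)$ with $j\in\mathbb Z$ and $|w|\le\frac12-\frac5q$. Sum Lemma 4.4 over $O(d/h)$ shells, and apply Lemma 4.3 and (3). By (2) and the choice of $c_1$, all the exponentially small errors are $o(f_*)$. We obtain
$$D_b\big(|X-x|^2\le hj\big)\ge F\big(h(j+\tfrac12)\big)-O(h^2f_*),$$
$$D_{1-b}\big(|X-x|^2<h(j+\theta)\big)\le F\big(h(j-\tfrac12+\theta)\big)+O(h^2f_*).$$
The first argument of $F$ is at least $t_*+5h/q$, and the second is at most $t_*-3h/q$. We choose $s$ so that $hq$ is below a small absolute constant. Then the first probability is at least $p+hf_*/q$, and the second is at most $p-hf_*/q$.

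Suppose $U_0$ and $U_1$ both differ from $p$ by less than $hf_*/q$. Then (1) gives
$$T_b(x)\le hj\le5d,\qquad T_{1-b}(x)\ge h(j+\theta)\ge T_b(x)+h/q.\tag{4}$$
By Chebyshev's inequality and (2), the supposition fails with probability at most
$$\frac{2p^2q^2}{rh^2f_*^2}\lesssim\frac{q^2}{h^2}\cdot\frac d{kL}.$$
This is at most $\delta/2$ when $kL\ge Cd$, which proves part 4.

### 4.3 Statistical queries fail

Fix the coins of an SQ algorithm, and answer each query $\phi$ by $\gamma(\phi)$ for both classes. This determines at most $e^{d/5}$ queries and an output $\psi$, where $\psi(x)$ is the probability of predicting $1$. None of them depends on $\omega$.

Draw $\omega$ conditioned on being good. By Lemmas 4.3 and 4.5, each of these functions has $D_0$- and $D_1$-expectations within $e^{-d/4}+e^{-7d}\le e^{-d/5}$ of its Gaussian expectation, except with total probability
$$8(e^{d/5}+1)e^{-d/2}\le e^{-d/5}.$$
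In that case the answers were valid, and the average error is $\frac12(D_0(\psi)+1-D_1(\psi))\ge\frac12-e^{-d/5}$. Averaging over the coins and fixing a good $\omega$ proves part 3. This completes the proof of Theorem 4.1. ∎

**Noise.** By (4), $\sqrt{T_{1-b}}-\sqrt{T_b}\gtrsim_\delta d^{-1/2}$. So the prediction stays correct if the test point and all training points are moved adversarially by $c'/\sqrt d$, for a small $c'=c'(\delta)$.

In particular, replace each $X$ by $\sqrt{1-\sigma^2}X+\sigma Z$, with independent $Z\sim\gamma$ and $\sigma=c'/(3d)$. All $2n+1$ vectors $Z$ have length at most $2\sqrt d$ with probability $1-o(1)$, so $k$-NN errs with probability at most $\delta+o(1)$. This operation preserves the Gaussian moments and the SQ bound, and gives both classes smooth positive densities.

**Tightness of Theorem 3.3.** Markov's inequality for $|X|^{2\lfloor d/2\rfloor}$ gives
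$$D_b(|X|>3\sqrt d)\le(2/9)^{\lfloor d/2\rfloor}.\tag{5}$$
Conditioning on this ball yields a task with $n=O(d)$, $\eta\asymp_\delta1/d$, and SQ complexity $e^{\Omega(1/\eta)}$. So for fixed $\delta$, the exponent in Theorem 3.3 is optimal up to the factor $\log n$.

### 4.4 Making one neighbor enough

Theorem 3.1 uses the fact that the shared moments are Gaussian. Equality of moments alone is not enough.

**Theorem 4.6.** *Let $\kappa=\lfloor\log d/\log\log d\rfloor$. There is a task in dimension $\Theta(d^2)$ whose two classes have equal moments up to degree $\lfloor d/8\rfloor$, and which satisfies part 3 of Theorem 4.1. On this task, $1$-NN errs with probability $o(1)$ whenever $d^2\le n\le d^{\kappa-1}$.*

*Proof.* We apply a fixed randomized feature map to the family of Theorem 4.1, taken with $\delta=1/4$. Let $t_1$ be the multiple of $h$ closest to $2d$. Put
$$A(x)=(|x|^2-t_1,\,1,\,-2x),\qquad B(x)=(1,\,|x|^2,\,x),$$
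so that $\langle A(x),B(x')\rangle=|x-x'|^2-t_1$. With $K=d^5$, define
$$\Phi_0=\Big(A\otimes A,\ \frac{|A|^4}{2K},\ K\Big),\qquad\Phi_1=\Big(-B\otimes B,\ K,\ \frac{|B|^4}{2K}\Big).$$
For $|x|,|x'|\le3\sqrt d$ these vectors have length $O(K)$, and expanding the squares gives
$$|\Phi_0(x)-\Phi_1(x')|^2=2K^2+2(|x-x'|^2-t_1)^2+O(d^{-2}).\tag{6}$$

We use a Reed–Solomon tag to force nearest neighbors to use different maps. Fix a prime $P\in[d,2d]$. Independently of $x$, draw a uniform *type* $a\in\{0,1\}$ and a *tag* $g(z)=az^\kappa+g_0(z)$, where $g_0$ is a uniform polynomial of degree less than $\kappa$ over $\mathbb F_P$. Let $e(g)\in\{0,1\}^{P^2}$ be the indicator of the graph of $g$. The new sample is
$$\big(d^6e(g),\ \Phi_a(x)\big).$$
This map has degree $8$ in $x$, which gives the moment claim. Averaging over the tag turns queries and classifiers for the new task into queries and randomized classifiers for the old one, which gives the SQ claim.

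Now take a test point of class $b$, built from $x$ and $g$. By (5), Lemma 4.3 and Chebyshev's inequality, the following hold with probability $1-o(1)$:

- all underlying points lie in their own sets $S_0$ or $S_1$ and have length at most $3\sqrt d$;
- $\big||x|^2-d\big|\le\sqrt{d\log\log d}$;
- no training tag equals $g$ (this fails with probability at most $nP^{-\kappa}\le1/d$).

Each point of $\mathbb F_P$ where two tags agree reduces the squared distance by $2d^{12}\gg K^2$. So the nearest neighbor maximizes the number of agreements. Distinct tags agree in at most $\kappa$ points, with equality only for opposite types. A training tag has exactly $\kappa$ agreements with $g$ with probability
$$\tfrac12\binom P\kappa P^{-\kappa}\ge\tfrac12\kappa^{-\kappa}\ge\frac1{2d}.$$

By Lemmas 2.2(a), 4.3 and 4.4, a sample $x'\sim D_b$ has $|x-x'|^2=t_1$ with probability at least $d^{-1/2-o(1)}$. Since $n\ge d^2$, with probability $1-o(1)$ some training point of class $b$ has both this distance and $\kappa$ agreements. Every training point of the other class has $\big||x-x'|^2-t_1\big|\ge h/q$. By (6), none of them can be the nearest neighbor. ∎

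## 5 Conclusion and future directions

An exponential SQ lower bound, even together with $d$ exactly Gaussian moments, does not rule out learning by nearest neighbors from linearly many samples. Such bounds do constrain the rule when the vote is small or the margin is large. Our separation uses a new family, and it leaves open the conjecture of [BPR18] that their own family is hard for all efficient algorithms. We mention three further questions.

1. Is the threshold $k\log(en/k)\asymp m$ of Theorem 3.1 also attained when $m\ll d$?
2. Our task admits a classifier robust at radius $\Omega(\sqrt d)$, while our guarantee for $k$-NN has radius $\Omega(1/\sqrt d)$. Is learning at the larger radius hard under a standard lattice assumption?
3. For polynomially many samples, is the worst-case SQ cost of margin $\eta$ closer to $e^{1/\eta}$ or to $n^{1/\eta}$?

## A Proofs of the properties of the family

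We use two published results on lattices.

- **Conway–Thompson** [MH73, Ch. II, Theorem 9.5]. For every $d$ there is a lattice $\mathcal L=\mathcal L^*\subset\mathbb R^d$ whose nonzero vectors have squared length at least $(1-o(1))d/(2\pi e)$.
- **Regev–Stephens-Davidowitz** [RS23, Theorem 1.1]. An integral lattice in $\mathbb R^d$ has at most $2\binom{d+2j-2}{2j-1}$ vectors of squared length $j$, for each integer $j\ge1$.

Write $\Theta(\tau)=\sum_{\xi\in\Lambda^*}e^{-\pi\tau|\xi|^2}$. Poisson summation gives the standard inequalities [Ban93]
$$\sum_{\xi\in\Lambda^*}e^{-\pi\tau|\xi-z|^2}\le\Theta(\tau)\le\max(1,\tau^{-d/2})\,\Theta(1),\tag{7}$$
which hold for every $z$, and for any lattice in place of $\Lambda^*$.

*Proof of Lemma 4.2.* Take a Conway–Thompson lattice $\mathcal L$, with minimum length $\rho_0\ge\sqrt d/5$. By volume, at most $(1+q/2)^d$ of its vectors are shorter than $q\rho_0/4$. Since $q(1+q/2)^d<q^d$, there is $a\in\mathcal L$ such that none of $a,2a,\dots,(q-1)a$ is congruent modulo $q\mathcal L$ to such a vector. In particular $a\notin q\mathcal L$, and $\mathcal M=\mathcal L+\mathbb Za/q$ has minimum length at least $\rho_0/4$.

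Define
$$\Lambda=\{w\in\mathcal L:\ |w|^2\text{ is even and }\langle w,a\rangle\equiv0\bmod q\}.$$
This is a sublattice of index at most $2q$. From $2\mathcal M^*\subset\Lambda\subset\mathcal M^*$ we get $\mathcal M\subset\Lambda^*\subset\frac12\mathcal M$. So $\Lambda^*$ has minimum length at least $\rho_0/8\ge\rho$.

Since $\mathcal L$ is self-dual and $q$ is an odd prime, $\langle a,w\rangle$ takes every value modulo $q$ as $w$ ranges over $2\mathcal L$. For $v=a/q+w$ with $w\in2\mathcal L$,
$$\frac{|v|^2}2\equiv\frac{|a|^2}{2q^2}+\frac{\langle a,w\rangle}q\pmod1 .$$
Choose $w$ so that the fractional part $\theta$ lies in $[1/q,2/q)$. The first property follows because $v\in\Lambda^*$. The second follows because $\Lambda+v\subset\Lambda^*\setminus\{0\}$.

Finally, put $z=e^{-\pi/2}<1/2$. Then
$$\sum_{w\in\mathcal L}e^{-\pi|w|^2}\le1+\sum_{j\ge1}2\binom{d+2j-2}{2j-1}z^{2j}\le\sum_{i\ge0}\binom{d+i-1}iz^i=(1-z)^{-d}\le1.27^d .$$
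The lattice $\Lambda^*$ is a union of at most $2q$ cosets of $\mathcal L$, so (7) for $\mathcal L$ gives the third property. ∎

Lemma 4.2 and (7) give an absolute constant $\tau_0$ such that, for all $\tau\ge\tau_0$ and all $z$,
$$\sum_{\xi\in\Lambda^*:\ |\xi-z|\ge\rho/20}e^{-\pi\tau|\xi-z|^2}\le e^{-\pi(\tau-1)\rho^2/400}\,\Theta(1)\le e^{-10d}.\tag{8}$$
We take $s^2\le1/\tau_0$. With $\hat g(\xi)=\int g(x)e^{-2\pi i\langle\xi,x\rangle}dx$, Poisson summation reads
$$\mu_b(\phi)-\gamma(\phi)=\sum_{\xi\in\Lambda^*\setminus\{0\}}e^{2\pi i\langle\xi,u+bv\rangle}\,\widehat{\phi G}(V\xi/s).\tag{9}$$
This holds for every $u$ when $\phi G$ is a Schwartz function. For bounded measurable $\phi$, it holds in $L^2$ as a function of $u$.

*Proof of Lemma 4.3.* In $L^2(\gamma)$, the projection of $e^{i\langle w,\cdot\rangle}$ onto polynomials of degree at most $d$ has squared norm
$$e^{-|w|^2}\sum_{j\le d}\frac{|w|^{2j}}{j!}\le2^de^{-|w|^2/2}.$$
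So every such polynomial $P$ satisfies $|\widehat{PG}(\xi)|\le2^{d/2}e^{-\pi^2|\xi|^2}\|P\|_{L^2(\gamma)}$. Gaussian hypercontractivity gives $\|P\|_{L^2(\gamma)}\le3^d\|P\|_{L^1(\gamma)}$. By (8) and (9),
$$|\gamma(P)-\mu_b(P)|\le\varepsilon\|P\|_{L^1(\gamma)},\qquad\varepsilon=e^{-8d}.$$
By Hahn–Banach, there is a measurable $g_b:\mathbb R^d\to[-1,1]$ with $\gamma(P)-\mu_b(P)=\varepsilon\gamma(g_bP)$ for all these $P$. Set
$$D_b=\frac{\mu_b+\varepsilon(1+g_b)\gamma}{1+\varepsilon}.$$
This is a nonnegative measure with $D_b(P)=\gamma(P)$, including for $P=1$. Since $\mu_b(1)\le1+\varepsilon$, it differs from $\mu_b$ by at most $3\varepsilon\le e^{-7d}$ on any $[0,1]$-valued function. ∎

*Proof of Lemma 4.4.* For real $y$, let $\phi_y(X)=e^{iy|X-x|^2}$ and $A=1+4y^2$. A Gaussian integral gives
$$|\widehat{\phi_yG}(\xi)|=A^{-d/4}\exp\big(-2|yx+\pi\xi|^2/A\big).$$
By (9),
$$|\mu_{b'}(\phi_y)-\gamma(\phi_y)|\le A^{-d/4}\sum_{\xi\in\Lambda^*\setminus\{0\}}e^{-\pi\tau|\xi-z|^2},\qquad\tau=\frac{2\pi}{s^2A},\quad z=-\frac{sy}\pi V^{-1}x.\tag{10}$$

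If $|y|\le1$, then $\tau\ge\tau_0$ and $|z|\le\rho/2$. So (8) bounds (10) by $e^{-10d}$.

If $1\le|y|\le\pi/h$, then $A\ge5$ and $s^2\sqrt A/(2\pi)\le\frac12+\frac{s^2}{2\pi}\le0.51$. So (7) bounds (10) by
$$\max\Big(A^{-d/4},\ \big(s^2\sqrt A/(2\pi)\big)^{d/2}\Big)\Theta(1)\le0.51^{d/2}\cdot2q\cdot1.27^d\le2q\cdot0.91^d .$$

On the support of $\mu_{b'}$ we have $|X-x|^2-t\in h\mathbb Z$. Fourier inversion therefore gives
$$\mu_{b'}(|X-x|^2=t)=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}\mu_{b'}(\phi_y)e^{-iyt}dy,\qquad hf(t)=\frac h{2\pi}\int_{\mathbb R}\gamma(\phi_y)e^{-iyt}dy .$$
Since $|\gamma(\phi_y)|\le A^{-d/4}$, the range $|y|>\pi/h$ contributes $O(5^{-d/4})$. The total difference is at most $2q\cdot0.91^d+O(5^{-d/4})\le e^{-d/11}$. ∎

## B The variance of a statistical query

*Proof of Lemma 4.5.* Define the measure $\Gamma=\mathbb E_V\sum_{\xi\in\Lambda^*\setminus\{0\}}\delta_{V\xi}$ and the functions $e_\xi(x)=e^{2\pi i\langle\xi,x\rangle/s}$. Parseval's identity in $u$, applied to (9), gives
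$$\mathbb E_\omega\big(\mu_b(\phi)-\gamma(\phi)\big)^2=\int\big|\langle\phi,e_\xi\rangle_{L^2(\gamma)}\big|^2\,d\Gamma(\xi).$$
The Gram kernel is $\langle e_\xi,e_z\rangle_{L^2(\gamma)}=e^{-\pi\tau|\xi-z|^2}$, with $\tau=2\pi/s^2$. By Schur's test and $\|\phi\|_{L^2(\gamma)}\le1$, the integral is at most
$$\sup_z\ \mathbb E_V\sum_{\xi\in\Lambda^*\setminus\{0\}}e^{-\pi\tau|\xi-V^{-1}z|^2}.$$

Fix $z$. By (8), the terms with $|\xi-V^{-1}z|\ge\rho/20$ sum to at most $e^{-10d}$. There is at most one other term, and it is at most $1$. It remains to bound the probability that this term exists. The probability is zero unless $|z|\ge0.95\rho$, so assume this.

The point $V^{-1}z$ is uniform on the sphere of radius $|z|$. For each nonzero $\xi\in\Lambda^*$ within $\rho/20$ of this sphere, choose a point $z_\xi$ on the sphere within $\rho/20$ of $\xi$. The event in question is covered by the caps of chordal radius $0.1\rho$ around the points $z_\xi$. The open caps of chordal radius $0.45\rho$ around the same points are disjoint.

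A cap of chordal radius $t|z|$, with $t\le1$, has measure proportional to $\int_0^tw^{d-2}(1-w^2/4)^{(d-3)/2}dw$. So the ratio of a small cap to a large one, and hence the probability, is at most
$$(4/3)^{(d-3)/2}(2/9)^{d-1}\le e^{-d}.$$
Thus $\mathbb E_\omega(\mu_b(\phi)-\gamma(\phi))^2\le2e^{-d}$, and Markov's inequality finishes the proof. ∎

## C Estimates for the noncentral chi-square law

*Proof of Lemma 2.2.* Put $\nu=d/2-1$. The law has mean $d+\lambda$, variance $2d+4\lambda$, and density
$$f(t)=\tfrac12e^{-(t+\lambda)/2}(t/\lambda)^{\nu/2}I_\nu(\sqrt{\lambda t}).$$
Let $j_1,j_2,\dots$ be the positive zeros of the Bessel function $J_\nu$. We use the identities $I_\nu(z)\propto z^\nu\prod_i(1+z^2/j_i^2)$ and $\sum_ij_i^{-2}=1/(4\nu+4)=1/(2d)$ [Wat44, Ch. XV]. They give
$$\ell'(t)=\frac\nu t-\frac12+\sum_i\frac1{t+j_i^2/\lambda},\qquad-\ell''(t)=\frac\nu{t^2}+\sum_i\frac1{(t+j_i^2/\lambda)^2}.$$
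The first sum is at most $\lambda/(2d)\le1$, so the second is at most $1/t$. This proves concavity and the derivative bounds on $J$.

The mode of a unimodal law is within $\sqrt3$ standard deviations of its mean [JR51], which locates $t_0$. The bound on $\ell''$ gives $\ell(t_0)-\ell(t)\asymp(t-t_0)^2/d$ on $J$. Since $J$ has mass $1-O(1/d)$, we get $f(t_0)\asymp d^{-1/2}$.

Now let $t=t_0-z\sqrt d\in[d/4,t_0]$. Then $\ell'(t)\asymp z/\sqrt d$. For $0\le w\le d/8$ we have $\ell(t)-\ell(t-w)\asymp zw/\sqrt d+w^2/d$. For larger $w$, concavity gives $\ell(t)-\ell(t-w)\gtrsim w$. Hence
$$\frac{F(t)}{f(t)}=\int_0^te^{\ell(t-w)-\ell(t)}dw\asymp\frac{\sqrt d}{1+z},\qquad\text{and so}\qquad H(t)\asymp1+z^2 .$$
Taking $t=d/2$ gives the constant $c_0$ and completes (a). The same estimates prove (b) for $t\le t_0$.

If $t>t_0$ and $F(t)\le1-\beta$, Chebyshev's inequality gives $t-t_0\lesssim_\beta\sqrt d$. Then $|\ell'(t)|\lesssim_\beta d^{-1/2}$, $f(t)\asymp_\beta d^{-1/2}$, and $F(t)\ge F(t_0)\asymp1$. This completes (b).

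For (c), write the law as a Poisson mixture of central chi-square laws. Differentiating shows that $-\partial_\lambda F$ is the noncentral chi-square density with $d+2$ degrees of freedom. Therefore
$$\frac{-\partial_\lambda F(t)}{f(t)}=\sqrt{\frac t\lambda}\ \frac{I_{\nu+1}(z)}{I_\nu(z)},\qquad z=\sqrt{\lambda t}\asymp d .$$
The recurrence $I_\nu=(d/z)I_{\nu+1}+I_{\nu+2}$ and the inequalities $0<I_{\nu+2}<I_{\nu+1}$ show that this ratio is $\asymp1$. ∎
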